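# A Short Proof of Diagnoser Synthesis for Finite Asynchronous Plants using Temporal Epistemic Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diagnoser watches the observable events of a plant and raises alarms about conditions that it cannot see. Bozzano, Cimatti, Gario and Tonetta specified diagnosers in temporal epistemic logic, with past-time conditions and exact, bounded or finite delays. For finite deadlock-free plants, they synthesized a deterministic diagnoser that is correct, maximal, and complete wherever diagnosis is possible.

We give a short, self-contained proof of this theorem, with diagnosability taken in its epistemic form. Writing the state of the diagnoser as a product of relations shows that, at observation points, the alarm coincides with a knowledge formula. Substituting this formula for the alarm turns every requirement into a tautology, the truth axiom of knowledge, or the diagnosability hypothesis. The construction is the known one. Only its justification is simplified.

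## 1. Introduction

Faults in an autonomous system must usually be inferred from their visible effects. This is the job of a Fault Detection and Identification (FDI) component, or diagnoser. In the asynchronous setting, the diagnoser moves only when the plant emits an observable event, and it cannot count the steps in between.

The language ASL$_K$ of Bozzano, Cimatti, Gario and Tonetta [BCGT15] describes what such a component must do. Its twelve patterns combine three kinds of delay, two kinds of completeness, and an optional maximality requirement. The main theorem of that paper concerns finite deadlock-free plants. It says that the belief automaton satisfies any ASL$_K$ specification, provided that the alarms required to be complete on all traces are diagnosable. This proviso is also necessary.

The original proof first reduces to exact delay zero. It then treats maximality and correctness by two different inductions on the composition of diagnoser and plant. Further theorems derive completeness, reconcile two notions of maximality, and establish necessity.

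Our aim is to prove the same theorem with one lemma about the belief automaton. The requirements consult alarms and knowledge only immediately after an observable event. At such a moment, with observation $a_1\cdots a_n$, the event sequences that the observer considers possible and the state of the diagnoser are described by

$$E_u^*\,a_1\cdots E_u^*\,a_n \qquad\text{and}\qquad I\,U^*T_{a_1}\cdots U^*T_{a_n}.$$

These are the same expression, read first over events and then over transition relations. Hence alarm and knowledge coincide, and all twelve patterns follow by substitution. The proof uses no result of [BCGT15] and no theorem of automata theory.

Section 2 fixes the model and the logic, and Section 3 recalls the requirements. Section 4 contains the construction and the proof. Section 5 credits earlier work and delimits the simplification, and Section 6 concludes.

## 2. Background

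### 2.1. Labeled Transition Systems

We use the model of [BCGT15], with sets and relations in place of the formulas that encode them.

**Definition 2.1 (Plant).** A *plant* $P$ consists of finite sets $S$ of states and $E$ of events, a set $I\subseteq S$ of initial states, a relation $T_e\subseteq S\times S$ for each $e\in E$, and a partition of $E$ into observable events $E_o$ and unobservable events $E_u$.

An event $e$ is *enabled* in $s$ if $(s,t)\in T_e$ for some $t$. As in [BCGT15], plants are *deadlock-free*: every reachable state has an enabled event. Cycles of unobservable events are allowed.

A *path* is a sequence $s_0,e_0,s_1,e_1,\dots$ with $s_0\in I$ and $(s_k,s_{k+1})\in T_{e_k}$ at each step. A *trace* is an infinite path. A *point* is a pair $(\sigma,i)$ of a trace and a position $i\ge0$.

For a set $b$ and a relation $M$, we write $bM=\{t\mid \exists s\in b.\ (s,t)\in M\}$. Relations are composed from left to right, and $M^*$ is the reflexive and transitive closure of $M$.

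### 2.2. Partial Observability

The *observation* at $(\sigma,i)$ is the word $e_0\cdots e_{i-1}$ with its unobservable events deleted. The point is an *observation point* if $i>0$ and $e_{i-1}\in E_o$. Two points are *equivalent* if they have the same observation and either both or neither are observation points. The synchronous setting is the case $E_u=\emptyset$.

### 2.3. Temporal Epistemic Logic

Formulas are evaluated at points, with the usual Boolean connectives. At $(\sigma,i)$:

- a state predicate holds if it is true of $s_i$, and an event $e$ holds if $e_i=e$;
- $Y\psi$ holds if $i>0$ and $\psi$ holds at $i-1$;
- $O\psi$ holds if $\psi$ holds at some $j\le i$;
- $X\psi$, $F\psi$ and $G\psi$ hold if $\psi$ holds at $i+1$, at some $j\ge i$, and at all $j\ge i$, respectively;
- $K\psi$ holds if $\psi$ holds at every point equivalent to $(\sigma,i)$;
- $\lfloor\psi\rfloor$ holds if $\psi$ holds and $(\sigma,i)$ is an observation point.

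We abbreviate $O^{\le d}\psi=\bigvee_{k=0}^d Y^k\psi$ and $F^{\le d}\psi=\bigvee_{k=0}^d X^k\psi$. A plant satisfies $G\psi$ when $\psi$ holds at all its points.

A *past formula* is built from state predicates and events with $\neg$, $\wedge$, $Y$ and $O$. It is *local* if it contains neither $Y$ nor $O$. The value of a local formula at $(\sigma,i)$ depends only on the pair $(s_i,e_i)$.

### 2.4. History Variables

**Definition 2.2 (History variable).** A *history variable* $x$ has a finite range, an initial value $x_0$, and a total update function $x'=g(x,s,e)$. Adding it to $P$ gives a plant with states $(s,x)$ and initial states $I\times\{x_0\}$. This plant has an $e$-transition from $(s,x)$ to $(t,g(x,s,e))$ whenever $(s,t)\in T_e$.

The extended plant is again finite and deadlock-free. Every trace of $P$ can be decorated with values of $x$ in exactly one way, and all traces of the extension arise like this. Decoration preserves events, and hence equivalence of points. Every formula over $P$, with or without $K$, therefore keeps its value. We identify the points of the two plants.

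### 2.5. Running Example

A unit starts in a faulty state $f$ or a nominal state $n$, and ends up in a running state $r$. Its transitions are

$$f\xrightarrow{u}n,\qquad f\xrightarrow{c}r,\qquad n\xrightarrow{a}r,\qquad r\xrightarrow{a}r,$$

and only $u$ is unobservable. There are three traces:

$$\sigma_1=f,u,n,a,r,a,\dots\qquad \sigma_2=n,a,r,a,\dots\qquad \sigma_3=f,c,r,a,\dots$$

We write $\beta_f$ for the predicate that holds only in $f$.

## 3. Formal Specification

### 3.1. Diagnoser

**Definition 3.1 (Diagnoser).** A *diagnoser* $D$ for $P$ is a finite automaton over $E_o$ with one initial state and a total transition function. Each of its states assigns a truth value to each alarm.

In the composition $D\otimes P$, the diagnoser moves on observable events and keeps its state on the others. Its state is thus a history variable, whose value depends only on the observation. By Section 2.4, formulas over $D\otimes P$ can be evaluated at the points of $P$. An alarm $A$ is *triggered* where $\lfloor A\rfloor$ holds.

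### 3.2. Alarm Conditions

An *alarm condition* links an alarm $A$ to a past formula $\beta$. Its kind of delay determines a past formula $\tau$ and a future operator $\Delta$, where $d\ge0$:

| Alarm condition | $\tau$ | $\Delta$ |
|---|---|---|
| ExactDel$(A,\beta,d)$ | $Y^d\beta$ | $X^d$ |
| BoundDel$(A,\beta,d)$ | $O^{\le d}\beta$ | $F^{\le d}$ |
| FiniteDel$(A,\beta)$ | $O\beta$ | $F$ |

A diagnoser $D$ has one of the following properties when $D\otimes P$ satisfies the corresponding formula:

| Property | Formula |
|---|---|
| maximal | $G(\lfloor K\tau\rfloor\to\lfloor A\rfloor)$ |
| correct | $G(\lfloor A\rfloor\to\tau)$ |
| trace complete | $G\big((\beta\to\Delta\lfloor K\tau\rfloor)\to(\beta\to\Delta\lfloor A\rfloor)\big)$ |
| system complete | $G(\beta\to\Delta\lfloor A\rfloor)$ |

An *ASL$_K$ specification* is a finite set of alarm conditions with distinct alarms. Each condition requires correctness, one of the two kinds of completeness, and possibly maximality. These are the twelve patterns of [BCGT15, Section 4.4].

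### 3.3. Diagnosability

**Definition 3.2 (Diagnosability, [BCGT15, Section 4.2]).** An alarm condition is *diagnosable* in $P$ if $P$ satisfies $G(\beta\to\Delta\lfloor K\tau\rfloor)$.

**Remark 3.3.** Diagnosability is also defined by pairs of traces in [BCGT15, Definitions 3.3–3.5]. For bounded and finite delay, those definitions spell out the formula above. For exact delay, the definition inspects equivalent points at positions $j+d$. It agrees with the formula if negative $j$ is allowed, with $\beta$ false there.

If only $j\ge0$ is allowed, the definition is too weak for any synthesis theorem. Consider ExactDel$(A,\beta_f,2)$ in the running example. The alarm is due at the observation points $(\sigma_1,2)$ and $(\sigma_3,2)$. Neither is equivalent to another point at a position $\ge2$, so the weak definition is met. But $(\sigma_1,2)$ is equivalent to $(\sigma_2,1)$, where $Y^2\beta_f$ is false. No diagnoser is therefore both correct and system complete. We use the formula, as does the completeness proof of [BCGT15].

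## 4. Synthesis of a Diagnoser

### 4.1. Synthesis Algorithm

Fix a plant and a specification.

**Step 1: make each $\tau$ local.** As long as some $\tau$ is not local, choose in it a subformula $Y\psi$ or $O\psi$ with $\psi$ local. Add a fresh Boolean history variable $x$, initially false, and rewrite as follows:

| Subformula | Update | Replacement |
|---|---|---|
| $Y\psi$ | $x'=\psi$ | $x$ |
| $O\psi$ | $x'=x\vee\psi$ | $x\vee\psi$ |

In the first row, $x$ holds at position $i$ iff $i>0$ and $\psi$ holds at $i-1$. In the second, it holds iff $\psi$ holds at some $j<i$. So each replacement preserves the value of $\tau$ at every point, and it removes one temporal operator. We end with a local formula $\hat\tau$ equivalent to each $\tau$. From now on, $S$, $I$ and $T_e$ refer to the extended plant.

**Step 2: build the belief automaton.** Let $U=\bigcup_{e\in E_u}T_e$. The states of $D$ are the subsets of $S$, including the empty one. The initial state is $I$, and the successor of $b$ under $a\in E_o$ is

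$$R(b,a)=b\,U^*T_a .$$

The alarm $A$ is true in $b$ iff its formula $\hat\tau$ is true of every pair in

$$\mathit{Pairs}(b)=\{(s,e)\mid s\in b,\ e\text{ is enabled in }s\}.$$

Both steps are effective. Since $S$ is finite and $R$ is a total function, $D$ is a diagnoser. It reads only $E_o$, so it can be composed with the original plant.

This is the automaton of [BCGT15, Section 6.1]. If $\hat\tau$ mentions no event, the annotation of a reachable $b$ says, as it does there, that all states of $b$ satisfy $\hat\tau$. We use pairs because an event atom refers to the transition leaving the current state.

### 4.2. Running Example

For FiniteDel$(A,\beta_f)$, Step 1 adds one bit with $x'=x\vee\beta_f$, and $\hat\tau=x\vee\beta_f$. Then $I=\{(f,0),(n,0)\}$ and

$$IU^*T_a=\{(r,0),(r,1)\},\qquad IU^*T_c=\{(r,1)\}.$$

Further occurrences of $a$ change neither set. The alarm is triggered on $\sigma_3$. It is never triggered on $\sigma_1$, which cannot be told apart from the fault-free trace $\sigma_2$.

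### 4.3. Formal Properties of the Diagnoser

**Lemma 4.1.** *For each alarm of $D$, the equivalence $\lfloor A\rfloor\leftrightarrow\lfloor K\tau\rfloor$ holds at every point.*

*Proof.* Both sides are false outside observation points. Take an observation point $(\sigma,i)$ with observation $a_1\cdots a_n$, so that $n\ge1$. A point $(\rho,j)$ is equivalent to it iff the first $j$ events of $\rho$ form a word in

$$L=E_u^*\,a_1\cdots E_u^*\,a_n .$$

The state of $D$ at $(\sigma,i)$ is the result of its $n$ updates,

$$b=I\,U^*T_{a_1}\cdots U^*T_{a_n}.$$

By the definitions of composition and closure, $b$ is the set of last states of the finite paths whose event sequence lies in $L$. As the plant is deadlock-free, such a path can be continued to a trace through any event enabled in its last state. The pairs (state, next event) at the points equivalent to $(\sigma,i)$ are therefore exactly the elements of $\mathit{Pairs}(b)$. Both $A$ and $K\tau$ say that $\hat\tau$ is true of all these pairs. ∎

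**Theorem 4.2 (Synthesis).** *Let $P$ be a finite deadlock-free plant, and let $D$ be the diagnoser built in Section 4.1 from an ASL$_K$ specification. For each alarm condition of the specification:*

1. *$D$ is maximal, correct and trace complete.*
2. *$D$ is system complete iff the condition is diagnosable in $P$.*
3. *$D$ triggers the alarm at every point where some correct diagnoser triggers it.*
4. *If some diagnoser is correct and system complete, then the condition is diagnosable in $P$.*

*Hence $D$ satisfies the specification if all conditions that require system completeness are diagnosable. Otherwise no diagnoser satisfies it.*

*Proof.* By Lemma 4.1, we may replace $\lfloor A\rfloor$ by $\lfloor K\tau\rfloor$ in the four formulas of Section 3.2. Maximality and trace completeness take the form $G(\psi\to\psi)$. Correctness becomes $G(\lfloor K\tau\rfloor\to\tau)$, which holds because every point is equivalent to itself. System completeness becomes Definition 3.2. This proves (1) and (2).

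Now let $D'$ be a correct diagnoser, and call its alarm $A'$. If $\lfloor A'\rfloor$ holds at a point, it holds at all equivalent points, because they are observation points with the same observation. By correctness, $\tau$ holds at all of them. Thus $\lfloor A'\rfloor\to\lfloor K\tau\rfloor$ holds everywhere, and Lemma 4.1 gives (3).

Since $X^d$, $F^{\le d}$ and $F$ are monotone, $\Delta\lfloor A'\rfloor\to\Delta\lfloor K\tau\rfloor$ also holds everywhere. So system completeness of $D'$ implies diagnosability, which is (4). The final assertion combines (1), (2) and (4). ∎

In the numbering of [BCGT15], the determinism of $D$ is Theorem 6.1, and items (1) and (2) contain Theorems 6.3, 6.5 and 6.6. Item (3) is maximality in the comparative sense of Definition 3.12. Item (4) gives Theorem 3.8, under either reading in Remark 3.3. The auxiliary alarms $A_{\neg\varphi}$ of that paper are covered by running Lemma 4.1 with $\neg\tau$ in place of $\tau$.

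**Remark 4.3.** The monitor for $\tau$ is left unspecified in [BCGT15], and Step 1 is one choice. The lemma holds for any finite deadlock-free monitored plant whose traces project onto those of $P$, with the same events, and in which a local formula $\hat\tau$ agrees with $\tau$. Indeed, its proof shows that $A$ is true after a nonempty word $w$ iff $\hat\tau$ holds at all observation points of the monitored plant with observation $w$. These project onto the observation points of $P$ with observation $w$.

## 5. Related Work

### 5.1. The Original Proof

The specification language, the construction and the theorem are due to [BCGT15], which extends the synchronous treatment of [BCGT14]. The equivalence in Lemma 4.1 also follows from Theorems 4.2, 6.3 and 6.5 of [BCGT15]. There it is a consequence of correctness and maximality. We prove it first and directly, which removes the following steps.

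| Step in [BCGT15] | Replacement |
|---|---|
| Rewriting the specification to exact delay zero | None needed, since Lemma 4.1 does not mention $\Delta$ |
| Induction on traces of $D\otimes P$ (Lemma 6.2) and on observation points (Lemma 6.4) | The product formula for $b$ |
| Separate arguments for maximality, correctness and completeness (Theorems 4.3, 4.4, 6.3, 6.5, 6.6) | One substitution |
| Comparison with rival diagnosers (Theorem 4.1) and analysis of critical pairs for each delay (Theorem 3.8) | The implication $\lfloor A'\rfloor\to\lfloor K\tau\rfloor$ |

The implication in the last row is Theorem 4.2 of [BCGT15], and we reproved it by the same idea.

The two inductions have different scopes because, between observations, the state of the plant can leave the belief state. The requirements never consult the alarm at those moments, so we need no invariant for them.

### 5.2. Diagnosers and Monitors

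All our tools are classical. The subset construction is due to Rabin and Scott [RS59], and reading a word as a product of relations is textbook material [Eil74]. Sampath et al. [SSL+95] built diagnosers from sets of labeled states. Jéron et al. [JMPC06] treated patterns given by automata, by composing them with the plant and determinizing. History variables are used as in [AL91], and Step 1 is the usual monitor for past operators, with one bit per operator [HR04].

Lemma 4.1 is in essence the correctness of the subset construction, proved in relational form. We claim no new construction and no improvement on that classical fact. The simplification is that the full ASL$_K$ theorem needs only one direct use of it, followed by the few lines that prove Theorem 4.2.

### 5.3. Diagnosis and Knowledge

Sets of possible states are a standard representation of perfect-recall knowledge [MV98, Dim09]. Bollig [Bol26] presents diagnosers alongside knowledge monitors for synchronous observations, and notes that the constructions extend to asynchronous ones.

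The closest recent argument is Lemma 8 of Bollig, Függer, Nowak and Zeinaty [BFNZ26]. It also takes knowledge as the alarm, and obtains the converse from the absence of false alarms. It concerns synchronous observations, one fault proposition and a persistent alarm with a delay bound, and its diagnoser is a function on words. It uses the persistence of knowledge of a past fault, which can fail for $Y^d\beta$ and $O^{\le d}\beta$. Finite observers are built separately in that paper, for a richer logic, from temporal test automata and accepting continuations. Our proof needs neither persistence nor acceptance conditions.

## 6. Conclusions

For finite deadlock-free plants, the synthesis theorem for ASL$_K$ rests on the equivalence $\lfloor A\rfloor\leftrightarrow\lfloor K\tau\rfloor$, which can be read off the definition of the belief automaton. The proof uses only two facts about the delay patterns: $\tau$ is a past formula, and $\Delta$ is monotone. Any further pattern with these two properties can be added to the language without changing the proof.
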